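# Bounding Perceived Returns to Binary Investments When Only the Sign of Price Selection Is Known

Claude

*Autonomous unpublished manuscript*

**Abstract.** I characterize what binary choices, prices, and instruments reveal about perceived returns when the researcher knows only the direction in which prices are selected on unobservables. The odds-based moments of Dickstein and Morales (2018), which were derived under exogeneity, turn out to measure this selection. Under positive selection, trimmed versions of their inequalities give the sharp identified set, and the original inequalities cover the structural parameters under a tail condition. Under negative selection, reversed inequalities give the sharp set, which is convex. Neither characterization needs a first stage or a parametric error distribution. For normal designs I find exactly which scales the original odds-based inequalities accept. I also prove a robustness property conjectured by Harris (2021).

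## 1. Introduction

In this paper I ask what odds-based moment inequalities measure when prices are endogenous. The question arises from Harris (2021), who estimates perceived returns with a control function and compares the results with the bounds of Dickstein and Morales (2018, henceforth DM). DM assume that preference shocks are independent of perceived prices. Yet their bounds perform well in Harris's simulations when agents with high unobserved returns face high prices, and they fail when the selection is reversed.

Harris's explanation concerns $\sigma_\xi$, the scale of the error that remains after controlling for the first-stage residual. It requires the control function coefficient $\rho$ to lie in $[0,1]$. Under that condition he proves that DM's revealed preference inequalities hold at $\sigma_\xi$, and he gives a heuristic argument for the odds-based inequalities. He notes that $\rho\le1$ lacks a clear economic basis, and that the structural scale $\sigma$ need not be covered.

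I show that the slack in an odds-based inequality, at the structural parameters, is an integrated gap between average and marginal agents, up to a tail term. Its sign therefore follows the sign of selection, whether or not a control function exists. My main result is a converse. For each sign, an explicit family of odds-based inequalities contains every implication of the model.

The closest identification results are those of Chesher (2010, 2013), who obtains sharp sets for instrumental variable binary response models without restricting selection. Gu and Russell (2021) compute bounds by linear programming when regressors are discrete. Signing selection is the idea of Manski and Pepper (2000). Their assumption conditions on the treatment and mine conditions on the unobservable, a difference that matters here. Comparing average with marginal agents follows Einav, Finkelstein, and Cullen (2010). Dickstein, Jeon, and Morales (2024) add tangent-line inequalities to DM's, and these do not share the robustness shown below.

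There is also a connection to multiple testing. Under monotone negative selection, the reversed odds inequality is the dependency control inequality behind false discovery rate bounds (Benjamini and Yekutieli, 2001; Blanchard and Roquain, 2008). Heesen and Janssen (2015) note that such bounds reverse under the opposite dependence. To my knowledge, the sharp characterizations and the consequences for DM's estimator are new.

Section 2 sets out the model. Section 3 gives the identification results. Section 4 solves the normal designs used in Harris's simulations. Section 5 concludes. The longer proofs are in the appendices.

## 2. Model

I use the model of Harris (2021), without agent subscripts. Perceived returns and perceived prices are
$$\widetilde\pi=X\beta-\widetilde{Price}+\tilde\epsilon,\qquad \widetilde{Price}=Price+X\alpha+\nu .$$
Setting $\theta=\beta-\alpha$ and $e=\tilde\epsilon-\nu$ gives
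$$\widetilde\pi=W-Price,\qquad W=X\theta+e .$$
I call $W$ the reservation price. The agent invests ($S=1$) if $\widetilde\pi>0$ and does not ($S=0$) if $\widetilde\pi<0$. Indifferent agents may do either. The researcher observes $(S,Price,Z)$, where $X\subset Z$.

The instruments are known and exogenous, in the sense that the demand curve
$$Q(w|X)=\Pr(W\ge w\mid Z)$$
depends on $Z$ only through $X$. I assume that $Q(\cdot|X)$ decreases continuously and strictly from one to zero on $\mathbb R$. The leading case is $Q(w|X)=\Phi((X\theta-w)/\sigma)$ with $\sigma^2=Var(e)$. **From here on, all probabilities and expectations are conditional on $Z$, and statements are meant for almost every $Z$.**

Define
$$D=Q(Price|X),\qquad V=Q(W|X).$$
Then $V$ is uniform on $(0,1)$, with $V\le D$ when $S=1$ and $V\ge D$ when $S=0$. For any candidate $Q$, the researcher can compute $D$. DM's odds-based inequalities rearrange to
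$$\mathbb E\Big[\frac SD\Big]\ge1,\qquad \mathbb E\Big[\frac{1-S}{1-D}\Big]\ge1. \tag{1}$$
The *mirror image* of a statement replaces $(S,D,V)$ with $(1-S,1-D,1-V)$. The two inequalities in (1) are mirror images.

To sign selection, fix a price level $w$ and let $y=Q(w|X)$. Divide agents into those who would pay more than $w$, exactly $w$, and less than $w$. Apart from ties, the shares of these groups who are charged at least $w$ are
$$G(y)=\Pr(D\le y\mid V\le y),\quad k(y)=\Pr(S=0\mid V=y),\quad H(y)=\Pr(D\le y\mid V>y).$$

**Definition.** Selection is *positive* if $H\le k\le G$ almost everywhere on $(0,1)$, and *negative* if $H\ge k\ge G$ almost everywhere. It is *monotone positive* (*monotone negative*) if the distribution of $Price$ given $W$ increases (decreases) in $W$ in the sense of first-order stochastic dominance.

Monotone selection implies selection of the same sign. Indeed, $k(y)$ lies between $\Pr(D<y|V=y)$ and $\Pr(D\le y|V=y)$, and $D$ has at most countably many atoms. Each of the four conditions is its own mirror image.

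Price discrimination is the standard source of positive selection. Merit aid, which lowers tuition for students with high returns, is a source of negative selection. Because $e$ includes $\nu$, selection can also come from misperceptions.

I say that a candidate $Q$ is *consistent with* a form of selection if some joint distribution of $(S,Price,W,Z)$ satisfies the model with demand curve $Q$, exhibits that selection, and reproduces the distribution of the data. The consistent candidates in any parametric or nonparametric class form its sharp identified set.

## 3. Empirical Strategy

### 3.1. What the Odds-Based Moments Measure

Write $M_j(y)=\Pr(S=j,D\le y)$, $M=M_0+M_1$, and $m_j=\Pr(S=j)$.

**Lemma 1** *For $0<y\le c\le1$,*
$$\mathbb E\Big[\frac SD\,\mathbb 1\{y<D\le c\}\Big]=G(c)-G(y)+\int_y^c\frac{G(r)-k(r)}{r}\,dr. \tag{2}$$

**Proof:** Let $K(r)=\Pr(S=0,V\le r)=\int_0^rk$. The larger of $D$ and $V$ is $D$ when $S=1$ and $V$ when $S=0$. Hence
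$$rG(r)=M_1(r)+K(r),\qquad (1-r)H(r)=M_0(r)-K(r). \tag{3}$$
The first equation gives $dM_1/r=dG+(G-k)\,dr/r$. Integrating over $(y,c]$ gives (2). $\blacksquare$

If $G(0+)=0$, the lemma gives $\mathbb E[S/D]-1=\int_0^1(G-k)\,dr/r$. The slack in (1) thus adds up, over all price levels, the gap between average and marginal investors.

### 3.2. Identification with Signed Selection

**Theorem 1**

*(a) A candidate $Q$ is consistent with positive selection if and only if*
$$\mathbb E\Big[\frac{\mathbb 1\{D\le y\}}{y}+\frac SD\,\mathbb 1\{y<D\le c\}-\mathbb 1\{D\le c\}\Big]\ge0\quad\text{for all }0<y\le c\le1, \tag{P}$$
*and the mirror image of (P) holds.*

*(b) A candidate $Q$ is consistent with negative selection if and only if*
$$\mathbb E\Big[\Big(\frac SD-1\Big)\mathbb 1\{D\le c\}\Big]\le0\quad\text{for all }0<c\le1, \tag{N}$$
*and the mirror image of (N) holds. In that case it is also consistent with monotone negative selection.*

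**Proof of necessity:** $M(c)$ is a weighted average of $G(c)$ and $H(c)$. Under positive selection, therefore, $G\ge M$ almost everywhere, and everywhere by right-continuity. Also $G(y)\le M(y)/y$, and the integral in (2) is nonnegative. This gives (P).

Under negative selection, $G\le M$ and the integral is nonpositive. Letting $y\downarrow0$ gives (N). The mirror images follow by symmetry. $\blacksquare$

Appendix A proves sufficiency by constructing the joint distribution explicitly.

Each moment function in (P) is bounded, unlike those in (1). Condition (N) can be rewritten as
$$\mathbb E\Big[\Big(\frac{S}{Q(Price|X)}-1\Big)\mathbb 1\{Price\ge w\}\Big]\le0\quad\text{for all }w.$$
The left side is convex in $Q$, as is that of the mirror image. **The sharp set of demand curves under negative selection is therefore convex.** In the probit case the set is convex in $(\theta/\sigma,1/\sigma)$, because $1/\Phi$ is convex.

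The direction of conditioning in the definition matters. Let $D\in\{\frac13,\frac23\}$, and let $\Pr(D=\frac23|V)$ equal $\frac12$, $0$, and $1$ on the successive thirds of $(0,1)$. Then $W$ is stochastically increasing in $Price$, as in Manski and Pepper (2000). However, $\mathbb E[S/D]=\frac34$, so both (1) and (P) fail.

By Theorem 1(b), monotonicity adds no information under negative selection. Under positive selection its content is as follows.

**Theorem 2** *A candidate $Q$ is consistent with monotone positive selection if and only if there is a random variable $T\in[0,1]$ such that, for every interval $I=[y,c]\subset[0,1]$,*
$$\mathbb E[(T-y)\mathbb 1\{T\in I\}]\le\Pr(S=1,D\in I),\qquad \mathbb E[(c-T)\mathbb 1\{T\in I\}]\le\Pr(S=0,D\in I). \tag{4}$$

The proof is in Appendix A. Condition (4) is a linear feasibility problem in the distribution of one scalar variable.

It can be strictly stronger than the conditions of Theorem 1(a). Let $D=\frac14$ for $V\le\frac14$, let $D=\frac34$ for $\frac14<V\le\frac12$, and let $D$ be $\frac12$ or $\frac34$ with equal probability for $V>\frac12$. Direct calculation gives $H\le k\le G$. In the resulting data, everyone with $D=\frac14$ invests and nobody with $D=\frac12$ does. Any model of these data must therefore set $D=\frac34$ on $\frac14<V<\frac12$. Monotonicity would then force $D=\frac34$ on $V>\frac12$, leaving no agents with $D=\frac12$.

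### 3.3. Robustness of the Original Inequalities

In the probit case, DM combine (1) with the revealed preference inequality
$$\mathbb E\Big[S\,\Phi^{-1}(D)+(1-S)\frac{\phi(\Phi^{-1}(D))}{1-D}\Big]\ge0 \tag{5}$$
and its mirror image. To remove the trimming in (P), I use the tail condition
$$\lim_{w\to\infty}\Pr(Price\ge w\mid W\ge w)=\lim_{w\to-\infty}\Pr(Price\le w\mid W\le w)=0. \tag{6}$$
It holds whenever prices are bounded given $Z$.

**Theorem 3**

*(a) Suppose that selection is positive, (6) holds, and prices are integrable. Then (1) holds at the true $Q$. If $e\sim\mathcal N(0,\sigma^2)$, all four DM inequalities hold at $(\theta,\sigma)$.*

*(b) Suppose instead that those three conditions hold with $(\widetilde{Price},X\beta+\tilde\epsilon)$ in place of $(Price,W)$. Suppose also that $\tilde\epsilon\sim\mathcal N(0,\sigma_{\tilde\epsilon}^2)$ and $\mathbb E[\nu\mid\widetilde{Price},\tilde\epsilon,S]=0$. Then all four DM inequalities, computed from observed prices, hold at $(\theta,\sigma_{\tilde\epsilon})$.*

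The proof is in Appendix A. Part (b) is DM's rational expectations model with independence weakened to positive selection. Their inequalities cover the same parameters with no modification.

Harris's conjecture concerns the residual scale, and it holds for a different reason. The next result proves Lemmas 9 and 11 of his Appendix C, for which he gives heuristic arguments.

**Proposition 1** *Let $Price=Z\delta+u$ with $\mathbb E[u]=0$, and let $e=\rho u+\xi$ with $\rho\in[0,1]$. Suppose that $-\xi$ is independent of $u$ and has distribution function $F$, where $F$ and $1-F$ are positive and log-concave. Then (1) holds with $D=F(X\theta-Price)$.*

**Proof:** Let $a=X\theta-Z\delta$, and let $\lambda$ be a supergradient of $\log F$ at $a$. Two applications of concavity give
$$\log F(a-(1-\rho)u)-\log F(a-u)\ \ge\ \rho\,[\log F(a)-\log F(a-u)]\ \ge\ \rho\lambda u .$$
Therefore
$$\mathbb E\Big[\frac SD\Big]=\mathbb E\Big[\frac{F(a-(1-\rho)u)}{F(a-u)}\Big]\ge\mathbb E[1+\rho\lambda u]=1.$$
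The same steps apply to $1-F$. $\blacksquare$

## 4. Normal Designs

In this section I solve the population version of Harris's simulations. Let $X=1$ and $Price=Z\delta+u$, where the unconditional support of $Z\delta$ is $\mathbb R$. Let $(u,e)$ be centered, nonsingular normal, and independent of $Z$. Write $s^2=Var(u)$ and
$$\rho=\frac{Cov(u,e)}{s^2},\qquad b=\frac{Cov(u,e)}{\sigma^2},\qquad \sigma_\xi^2=\sigma^2-\rho^2s^2,\qquad \frac1{\tau_0^2}=\frac1{s^2}+\frac{(1-\rho)_+^2}{\sigma_\xi^2}.$$
A candidate is a pair $(\theta',\tau)$, with $Q(w)=\Phi((\theta'-w)/\tau)$.

**Theorem 4**

*(a) The expectations in (1) are infinite if $\tau<\tau_0$ and finite if $\tau>\tau_0$.*

*(b) Let $b<1$. The candidate $(\theta,\tau)$ satisfies (1) whenever*
$$(1-2b)\,\sigma^2\le\tau^2\le\sigma^2. \tag{7}$$
*Conversely, every candidate $(\theta',\tau)$ with $\tau>\tau_0$ that satisfies (1) also satisfies (7).*

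*(c) The structural parameters $(\theta,\sigma)$ satisfy (1) if and only if $0\le b\le1$.*

*(d) If $b\ge0$ and $s\le\sigma$, then $(\theta,\sigma)$ is the only candidate that satisfies (P) and its mirror image.*

The proof is in Appendix B.

Coverage of the structural parameters thus depends on $b$, the coefficient from regressing price on the error. The coefficient $\rho$ from the opposite regression can be arbitrarily large. The condition $b\le1$ has a direct interpretation: prices rise at most dollar for dollar with reservation prices.

Table 1 applies the theorem to four designs from Harris's Appendix D.

**Table 1: Scales Accepted by the Odds-Based Inequalities**

| Design | $\sigma$ | $b$ | $\tau_0$ | Interval (7) for $\tau$ | Reported by Harris |
|---|---|---|---|---|---|
| D.1, exogenous prices | 2 | 0 | 0.89 | $\{2\}$ | [1.976, 2.236] |
| D.2, mean-reverting misperceptions | 4 | 7/16 | 2.65 | [1.41, 4] | [1.119, 4.919] |
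| D.4, negative selection | 3 | −10/9 | 1.28 | empty | [0.131, 0.922] |
| D.5, misperceptions and positive selection | 4 | 7/16 | 2.65 | [1.41, 4] | [1.107, 4.970] |

*Notes:* In the population, (1) also accepts every $\tau<\tau_0$. The reported intervals are confidence sets from one sample. They use finitely many unconditional moments, including revealed preference moments, so they need not match the population sets.

In design D.4, every reported scale lies where the population odds moments are infinite, and every scale above $\tau_0$ is rejected in the population. A nonempty confidence set there is no evidence that the model is correct. Theorem 1(b) supplies the appropriate inequalities for that design. The other three designs satisfy Theorem 4(d), so the trimmed inequalities point identify $(\theta,\sigma)$.

Robustness is lost if $1/\Phi$ is replaced by a tangent line, in the manner of Dickstein, Jeon, and Morales (2024). When $\rho=1$, choices are independent of prices given $Z$. With $a=\theta-Z\delta$, the tangent at the mean index turns (1) into $\Phi(a/\sigma_\xi)\ge\Phi(a/\sigma)$. This is false for $a<0$.

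## 5. Conclusions

In this paper I show that odds-based moments measure the selection of prices on reservation prices. Trimmed or reversed, they give everything that the sign of selection and an instrument imply about the demand curve. A researcher who can defend the sign need not specify how prices are set.

The results concern identification, and I have not studied finite-sample inference. Theorem 3(b) establishes validity only. The sharp set for $\sigma_{\tilde\epsilon}$ under both rational expectations and selection remains to be found.

## Appendix A: Sharpness and Robustness

To show that $Q$ is consistent with a form of selection, it suffices to construct, for each $Z$, a distribution of $(S,D,V)$ with four properties:

- $(S,D)$ has its observed distribution.
- $V$ is uniform.
- $V\le D$ on $\{S=1\}$ and $V\ge D$ on $\{S=0\}$.
- The selection condition holds.

Inverting $Q$ then recovers $Price$ and $W$.

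These requirements define a Borel set of pairs consisting of a value of $Z$ and a distribution. A Borel set with nonempty sections has a universally measurable selection (Kechris, 1995, Theorem 18.1), so the constructions can be joined across $Z$.

I repeatedly use the fact that two distributions ordered by first-order stochastic dominance can be coupled so that the order holds almost surely.

For a function $K$ on $[0,1]$, call $y\in(0,1)$ *regular* if $K$ is differentiable at $y$ and $\Pr(D=y)=0$. At regular points define
$$A_K=M_1+K-yK',\qquad B_K=K+(1-y)K'-M_0 .$$
Call $K$ *admissible* if it is convex, $K(0)=0$, $K(1)=m_0$, and $K(y)\ge\max(0,y-m_1)$.

**Lemma 2** *If $K$ is admissible, then $K(y)=\mathbb E(y-T)_+$ for some $T\in[0,1]$. Let $V$ be uniform and independent of $T$, and let $S^*=\mathbb 1\{V\le T\}$. Then $\Pr(S^*=0,V\le y)=K(y)$, and at regular points*
$$\Pr(S^*=1,T\le y)=M_1-A_K,\qquad \Pr(S^*=0,T\le y)=M_0+B_K. \tag{A.1}$$

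**Proof:** $K$ lies between $\max(0,y-m_1)$ and $m_0y$, so it is continuous with slopes in $[0,1]$. Take its right derivative as the distribution function of $T$ on $[0,1)$, and put the remaining mass at one. Then $\Pr(T<V\le y)=\mathbb E(y-T)_+=K(y)$.

The two probabilities in (A.1) are $\mathbb E[T\mathbb 1\{T\le y\}]=yK'-K$ and $\mathbb E[(1-T)\mathbb 1\{T\le y\}]=K+(1-y)K'$. $\blacksquare$

The construction of $K$ uses the following family. For each set $C$ of the form $[0,c]$ or $[0,c)$ with $c\in[0,1]$, let
$$K_C(y)=\mathbb E\Big[\mathbb 1\{D\in C\}\Big(y-S+S\frac{(D-y)_+}{D}\Big)+\mathbb 1\{D\notin C\}(1-S)\frac{(y-D)_+}{1-D}\Big].$$
Each $K_C$ is continuous and convex, with $K_C(0)=0$ and $K_C(1)=m_0$. If $y\in(0,1)$ is not an atom of $D$, differentiation gives
$$y\in C:\quad K_C'=\Pr(D\in C)-\mathbb E\Big[\frac SD\mathbb 1\{D\in C,D>y\}\Big],\qquad K_C=yK_C'-M_1, \tag{A.2}$$
$$y\notin C:\quad K_C'=\Pr(D\in C)+\mathbb E\Big[\frac{1-S}{1-D}\mathbb 1\{D\notin C,D<y\}\Big],\qquad K_C=M_0-(1-y)K_C'. \tag{A.3}$$
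Let $\overline K=\sup_CK_C$ and $\underline K=\inf_CK_C$.

**Lemma 3** *At their regular points, $A_{\overline K},B_{\overline K}\ge0$ and $A_{\underline K},B_{\underline K}\le0$.*

**Proof:** Let $K$ be either envelope, and let $y$ be regular. Every sequence of sets $C$ has a monotone subsequence whose limit is again such a set. By bounded convergence, some $C$ attains $K(y)$.

The difference $K-K_C$ has an extremum at $y$, so $K'(y)=K_C'(y)$. By (A.2) and (A.3), one of $A_K(y)$ and $B_K(y)$ is zero. The sign of the other follows from
$$(1-y)A_K(y)+yB_K(y)=K(y)-[yM(y)-M_1(y)]=K(y)-K_{[0,y]}(y).\qquad\blacksquare$$

### A.1. Proof of Sufficiency in Theorem 1

By taking limits in $c$, conditions (P) and (N) and their mirror images apply to both types of set $C$.

**Positive selection.** The function $K=\overline K$ is admissible, because it is convex, $K_\emptyset\ge0$, and $K_{[0,1]}\ge y-m_1$. I claim that, off the atoms of $D$,
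$$K\le M_0\qquad\text{and}\qquad K\le y-M_1. \tag{A.4}$$
It suffices to check each $K_C$.

- If $y\in C$, then $K_C'\le1$, and (P) says that $K_C'\le M(y)/y$. Substituting these bounds in (A.2) gives (A.4).
- If $y\notin C$, then $K_C'\ge0$, and the mirror image of (P) says that $1-K_C'\le(1-M(y))/(1-y)$. Substituting these bounds in (A.3) gives (A.4).

Take $(T,V,S^*)$ from Lemma 2. By (A.4), $V$ given $S^*=1$ is stochastically smaller than the observed $D$ given $S=1$. Likewise, $V$ given $S^*=0$ is stochastically larger than $D$ given $S=0$.

We can therefore draw $D$ so that $(S^*,D)$ has the observed distribution, with $D\ge V$ on $\{S^*=1\}$ and $D\le V$ on $\{S^*=0\}$. In this model $k=K'$, and (3) gives
$$y(G-k)=A_K,\qquad(1-y)(k-H)=B_K.$$
Both are nonnegative almost everywhere by Lemma 3, so selection is positive.

**Negative selection.** By (N), its mirror image, (A.2), and (A.3), every $K_C$ has slopes in $[0,1]$. Hence $\underline K$ is nondecreasing and 1-Lipschitz, and its greatest convex minorant $K$ is admissible. I claim that $A_K(y)\le0$ and $B_K(y)\le0$ at every regular point $y$ of $K$.

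Since $A_{\underline K}\le0$ almost everywhere and $M_1$ is nondecreasing, the ratio $(\underline K(r)+M_1(y))/r$ is nondecreasing in $r\in[y,1]$. So the line $\ell$ through $(0,-M_1(y))$ and $(y,K(y))$ lies below $\underline K$ on $[y,1]$.

Replacing $K$ by $\max(K,\ell)$ on $[y,1]$ yields another convex minorant. Hence $K\ge\ell$ there, with equality at $y$. This gives $K'(y)\ge(K(y)+M_1(y))/y$, which is $A_K(y)\le0$.

Similarly, $B_{\underline K}\le0$ makes $(\underline K(r)-M_0(y))/(1-r)$ nonincreasing in $r\in[0,y]$. The line through $(y,K(y))$ and $(1,M_0(y))$ therefore lies below $\underline K$, and so below $K$, on $[0,y]$. This gives $K'(y)\le(M_0(y)-K(y))/(1-y)$, which is $B_K(y)\le0$.

Take $(T,V,S^*)$ from Lemma 2. By (A.1), $T$ given $S^*=1$ is stochastically smaller than $D$ given $S=1$, and $T$ given $S^*=0$ is stochastically larger than $D$ given $S=0$.

Use the corresponding couplings to draw $D_1\ge T\ge D_0$ given $T$, independently of $V$. Set $D=D_1$ if $V\le T$ and $D=D_0$ otherwise. This reproduces the data and the choice rule. Given $(T,D_0,D_1)$, which is independent of $V$, the variable $D$ is nonincreasing in $V$. Selection is therefore monotone negative. $\blacksquare$

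### A.2. Proof of Theorem 2

**Necessity.** Let $L(y)=\Pr(S=0,V\le y)$, and let $K$ be its greatest convex minorant. Then $K$ is admissible. Take $T$ from Lemma 2. Because $K$ is affine on each interval where $K<L$, we have $K=L$ on the support of $T$.

Consider the first inequality in (4). It is trivial unless the support of $T$ meets $(y,c]$. Lowering $c$ to the largest support point in $I$ leaves the left side unchanged and cannot raise the right side. So I may assume that $c>y$ and $K(c)=L(c)$. With $\kappa=\Pr(T\le c)$,
$$\mathbb E[(T-y)\mathbb 1\{T\in I\}]=\kappa(c-y)-K(c)+K(y)\le\kappa(c-y)-L(c)+L(y). \tag{A.5}$$
For $c<1$ and small $h>0$, convexity and monotone selection give
$$\kappa\le\frac{L(c+h)-L(c)}h\le\Pr(D\le c+h\mid c<V\le c+h)\le\Pr(D\le c+h\mid y<V\le c).$$
Hence $\kappa\le\Pr(D\le c\mid y<V\le c)$, which also holds for $c=1$. The right side of (A.5) is then at most
$$\Pr(D\le c,\ y<V\le c)-\Pr(S=0,\ y<V\le c)=\Pr(S=1,\ y<V\le D\le c)\le\Pr(S=1,D\in I).$$

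In the mirror image, $L(y)$ becomes $y-m_0+L(1-y)$, and so $T$ becomes $1-T$. This gives the second inequality in (4) for the same $T$.

**Sufficiency.** Let $V$ be uniform and independent of $T$, let $S^*=\mathbb 1\{V\le T\}$, and let
$$\mathcal E=\{S^*\}\times[\min(V,T),\max(V,T)].$$
By Artstein (1983), a point with distribution $\mu$ can be coupled to lie in a random compact set $\mathcal E$ if and only if $\Pr(\mathcal E\subset O)\le\mu(O)$ for every open $O$. Let $\mu$ be the observed distribution of $(S,D)$.

The left sides of (4) are $\Pr(\mathcal E\subset\{1\}\times I)$ and $\Pr(\mathcal E\subset\{0\}\times I)$. An open subset of $\{0,1\}\times[0,1]$ is a countable disjoint union of intervals, each an increasing union of closed intervals. Since $\mathcal E$ is compact and connected, (4) implies Artstein's condition. So there is a $D$ between $V$ and $T$ with $(S^*,D)\sim\mu$.

Given $(T,S^*)$, recouple $D$ and $V$ by matching their quantiles. This preserves both conditional marginals and keeps $D$ between $V$ and $T$.

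Given $T$, the new $D$ is a nondecreasing function of $V$ on each side of $T$. It is at most $T$ on the left and at least $T$ on the right, so it is nondecreasing throughout. Since $T$ is independent of $V$, selection is monotone positive. $\blacksquare$

### A.3. Proof of Theorem 3

(a) Condition (6) says that $G(0+)=0$, together with its mirror image. Setting $c=1$ and letting $y\downarrow0$ in (2) gives (1).

Inequality (5) depends only on the distribution of $(S,D)$, so I may evaluate it in the positive selection model built in Section A.1. There $D\ge V$ on $\{S^*=1\}$. By (A.1) and $B_K\ge0$, the variable $T$ is stochastically smaller than $D$ given $S^*=0$.

Let $g(t)=\mathbb E[\Phi^{-1}(V)\mid V>t]$. This function is nonnegative and increasing, and $g(D)=\phi(\Phi^{-1}(D))/(1-D)$. The left side of (5) is therefore at least
$$\mathbb E[\Phi^{-1}(V)\mathbb 1\{V\le T\}]+\mathbb E[g(T)\mathbb 1\{V>T\}]=\mathbb E[\Phi^{-1}(V)]=0.$$
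The mirror image follows by symmetry.

(b) By part (a), the four inequalities hold with index $(X\beta-\widetilde{Price})/\sigma_{\tilde\epsilon}$. The observed index $(X\theta-Price)/\sigma_{\tilde\epsilon}$ adds $\nu/\sigma_{\tilde\epsilon}$ to it.

The remaining step is DM's. For fixed $S$, each moment function is convex in the index, because $1/\Phi$ and the inverse Mills ratio are convex (Sampford, 1953, for the latter). Jensen's inequality conditional on $(\widetilde{Price},\tilde\epsilon,S)$ completes the proof. $\blacksquare$

## Appendix B: Normal Designs

Let $a=\theta-Z\delta$, $x=a-u$, and $\Delta=\theta'-\theta$. The variables $x$ and $\widetilde\pi=x+e$ are jointly normal with common mean $a$. Their variances are $s^2$ and $\omega^2=s^2+(1-2b)\sigma^2$. Write $u=be+n$, where $n$ is nondegenerate normal and independent of $e$.

The first expectation in (1) is
$$R(a)=\int\frac{p_a(x)}{\Phi((x+\Delta)/\tau)}\,dx,\qquad p_a(x)=\frac1s\,\phi\Big(\frac{x-a}s\Big)\,\Phi\Big(\frac{\rho a+(1-\rho)x}{\sigma_\xi}\Big).$$
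The second is obtained by changing the signs of $a$ and $\Delta$.

**Lemma 4** *If $b<1$, $\Delta=0$, and (7) holds, then $R(a)\ge1$ for every $a$.*

**Proof:** Condition (7) implies $b\ge0$, so selection is monotone positive. First let $\tau=\sigma$. Up to a constant, $Price-w$ equals $n+b(W-w)-(1-b)w$. Given $W\ge w$, the excess $W-w$ tends to zero in probability as $w\to\infty$. This and symmetry give (6), so Theorem 3(a) applies.

For the general case, rescale so that $\tau=1$. Write $R(a)=J(s^2,\omega^2,\sigma^2)$, as a function of the variances of $x$, $\widetilde\pi$, and $\widetilde\pi-x$. The hypotheses are $\sigma^2\ge1$ and $-1\le s^2-\omega^2<\sigma^2$.

If $s^2-\omega^2<1$, set $d=0$. Otherwise take $d$ slightly larger than $s^2-\omega^2-1$. With $s_0^2=s^2-d$, both cases give
$$1+d\le\sigma^2,\qquad-1\le s_0^2-\omega^2<1,\qquad s_0+\omega>1.$$
The last inequality follows from $s+\omega>\sigma$ in the first case and from $s_0>1$ in the second.

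These conditions imply $|s_0-\omega|<1<s_0+\omega$. So $(s_0^2,\omega^2,1)$ is a nonsingular design with structural scale one. Its value of $b$ is $(1+s_0^2-\omega^2)/2\in[0,1)$. Hence
$$1\le J(s_0^2,\omega^2,1)\le J(s^2,\omega^2,1+d)\le J(s^2,\omega^2,\sigma^2).$$
The first inequality is the case already proved. The second adds independent noise to $x$ and uses the convexity of $1/\Phi$. The third lowers $Cov(x,\widetilde\pi)$ with the marginals fixed. By Slepian (1962), this weakly raises $\Pr(\widetilde\pi\ge0,x\le t)$ for every $t$, and $1/\Phi$ is positive and decreasing. $\blacksquare$

**Lemma 5** *Fix any $\Delta$.*

*(i) If $\tau>\sigma$, then $R(a)\to0$ as $a\to-\infty$.*

*(ii) If $b<1$, $R(0)<\infty$, and $\tau^2<(1-2b)\sigma^2$, then $R(a)<1$ for all large $a$.*

**Proof:** (i) On $\{S=1\}$ we have $x\ge-e$, so $S/D\le S/\Phi((\Delta-e)/\tau)$. The variable $1/\Phi((\Delta-e)/\tau)$ is integrable because $\tau>\sigma$. Since $S\to0$ almost surely, dominated convergence applies.

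(ii) Write $R(a)-1=\mathbb E[S(1-D)/D]-\Phi(-a/\omega)$. The part of the expectation on $\{x\ge0\}$ is at most
$$\Phi\Big(-\frac{a+\Delta}{\sqrt{s^2+\tau^2}}\Big)\Big/\Phi\Big(\frac\Delta\tau\Big).$$
For $x<0\le a$, the bound $\phi(z)/\Phi(z)\le1+(-z)_+$ gives
$$\frac{\partial}{\partial a}\log p_a(x)\le-\frac{a+|x|}{s^2}+\frac{|\rho|}{\sigma_\xi}+\frac{[\rho(1-\rho)]_+|x|}{\sigma_\xi^2}\le-\frac a{s^2}+\frac{|\rho|}{\sigma_\xi}.$$
The last step holds because $b<1$ is equivalent to $\rho(1-\rho)s^2<\sigma_\xi^2$. The part on $\{x<0\}$ is therefore at most $R(0)\exp(-a^2/(2s^2)+|\rho|a/\sigma_\xi)$.

Since $s^2+\tau^2<\omega^2$, both parts are $o(\Phi(-a/\omega))$ as $a\to\infty$. $\blacksquare$

**Proof of Theorem 4:**

(a) As $x\to-\infty$, the logarithm of the integrand of $R(a)$ is $\frac12x^2(\tau^{-2}-\tau_0^{-2})+O(|x|)$. The right tail is always integrable.

(b) This follows from Lemmas 4 and 5, part (a), and the full support of $a$.

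(c) For $0\le b<1$, apply Lemma 4. For $b<0$, we have $\tau_0<\sigma_\xi<\sigma$ and the interval (7) is empty, so part (b) rejects $(\theta,\sigma)$.

For $b=1$, $\widetilde\pi$ is independent of $e$. Given $\widetilde\pi=\sigma p>0$, the bound $1/\Phi(-t)\ge t/\phi(t)$ shows that the mean of $1/D$ is at least
$$\int_0^\infty t\,\frac{\phi(t+p)}{\phi(t)}\,dt=\frac{\exp(-p^2/2)}{p^2}.$$
This is not integrable near $p=0$. Hence $R(a)=\infty$, and (1) holds.

For $b>1$, investment occurs when $V\ge\Phi\big((n-a)/((b-1)\sigma)\big)$. Since $S/D\le S/V$,
$$R(a)\le-\mathbb E\log\Phi\Big(\frac{n-a}{(b-1)\sigma}\Big)\to0\qquad\text{as }a\to-\infty .$$

(d) The true parameters satisfy the inequalities by Theorem 1. Suppose that $(\theta',\tau)$ does too.

If $\tau>\sigma\ge s$, then $\Pr(D\le y)/y\to0$ as $y\downarrow0$. Condition (P) with $c=1$ then gives $R(a)\ge1$, contradicting Lemma 5(i). So $\tau\le\sigma$.

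The mirror image of (P) with $c=1$ implies $\Pr(S=1,D<y)\le y$. That is,
$$\Pr(-e\le x<t)\le\Phi((t+\Delta)/\tau)$$
for all $t$. This holds for a dense set of $a$, and so for all $a$ by continuity.

Take $a=(1-b)t$, so that $x-t=b(-e-t)-n$. Fix $h>0$. Given any $-e\in[t-2h,t-h]$, the probability that $x\in[t-h,t)$ is at least some $\kappa_h>0$ that does not depend on $t$. Thus
$$\Phi\Big(\frac{t+\Delta}\tau\Big)\ge\kappa_h\Big[\Phi\Big(\frac{t-h}\sigma\Big)-\Phi\Big(\frac{t-2h}\sigma\Big)\Big].$$
As $t\to-\infty$, the bracket is asymptotic to $\Phi((t-h)/\sigma)$. This forces $\tau=\sigma$ and $\Delta\ge-h$. Since $h$ is arbitrary, $\Delta\ge0$. The mirror image of this argument gives $\Delta\le0$. $\blacksquare$
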